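# Prescribing the negative multipliers of an MPEC: a sharp sequential optimality condition, weaker constraint qualifications and algorithmic consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramos proved that every local minimizer of a mathematical program with equilibrium constraints (MPEC) is a limit of approximately M-stationary points. He also identified the weakest constraint qualification (CQ), MPEC-CCP, that turns this condition into M-stationarity. We strengthen the condition and weaken the CQ. For each biactive pair, choose any ray in the nonpositive quadrant. With $C^1$ data and no CQ, we show that a local minimizer has approximate multipliers in which every biactive pair is nonnegative or lies on its chosen ray. These sign rules are optimal: no proper closed subset of one of them gives a necessary condition, and every necessary rule given by one closed cone per pair contains one of them. The associated CQ for M-stationarity follows from MPEC-CCP and from MPEC-quasinormality, and it can hold where both MPEC-CCP and the MPEC-Guignard CQ fail. Under MPEC-RCPLD or MPEC-quasinormality, the new condition is equivalent to B-stationarity. For analytic constraints and an objective bounded below, a conceptual penalty method attains it at every feasible limit point.

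## 1 Introduction

This paper concerns the signs of approximate multipliers for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le H(x)\perp G(x)\ge 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$ and $H,G:\mathbb R^n\to\mathbb R^m$ are of class $C^1$.

The multiplier rules for (1) differ in what they require of the multipliers $(u_i,v_i)$ of a biactive pair, that is, a pair with $H_i=G_i=0$. S-stationarity requires $(u_i,v_i)\in\mathbb R^2_+$, and it may fail at minimizers even for linear data [22]. M-stationarity also admits the two negative half-axes. It holds at minimizers under mild CQs, but it does not exclude feasible descent directions.

Sequential optimality conditions need no CQ. For nonlinear programs, the basic one is the approximate KKT (AKKT) condition [3], whose companion CQ is the cone continuity property (CCP) [6]. Ramos [20] developed this theory for (1). Every local minimizer satisfies his condition MPEC-AKKT [20, Theorem 3.1]. That condition implies M-stationarity for all objectives exactly when MPEC-CCP holds [20, Theorem 3.5], and MPEC-CCP follows from MPEC-RCPLD [20, Theorem 4.1].

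Later work introduced sequential forms of weak, C- and M-stationarity [5], extensions to general constraint systems [18], directional refinements [8] and a sequential form of S-stationarity [15]. Augmented Lagrangian methods reach M-stationary points under MPEC-RCPLD, MPEC-CCP or conditions of quasinormality type [10, 14, 7]. To our knowledge, all versions of approximate M-stationarity that have been proved necessary without a CQ admit both negative half-axes.

For exact multipliers, smaller sets are available. Under the MPEC-Guignard CQ, Harder [13] obtained conditions between S- and M-stationarity, and a larger class between S- and C-stationarity; see also the piecewise M-stationarity of Wang and Biegler [23]. The idea of keeping a single negative ray comes from [13], as does the use of a Poincaré–Miranda argument on a cube. That approach combines multipliers of the different branches of (1) at the minimizer. Without a CQ, these multipliers need not exist, and their approximations may have to be taken at different points (Example 3.2).

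We remove the CQ by applying Brouwer's theorem to the end points of a family of descent paths. Fixed point proofs of multiplier rules have a long history; see, e.g., [12]. Our results are as follows.

* At every local minimizer, the negative ray of each biactive pair can be prescribed arbitrarily (Theorem 3.2). MPEC-AKKT says that *some* choice of coordinate half-axes works. The new condition, MPEC-RAKKT, says that *every* choice of rays works.
* These rules are minimal among closed sets of multipliers, and they determine all necessary rules given by one closed cone per pair (Theorem 3.3).
* The companion CQ for M-stationarity is strictly weaker than MPEC-CCP and than MPEC-quasinormality, two conditions shown to be independent in [20]. Under MPEC-RCPLD, the conclusion improves from M-stationarity to B-stationarity (Theorem 3.4 and Section 4).

Section 2 fixes the notation. Section 3 presents the new condition and its CQs, and Section 4 compares them with known ones. Section 5 gives a conceptual method that attains the condition under a Łojasiewicz inequality. Section 6 concludes.

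## 2 Preliminaries and basic assumptions

We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. Balls $\mathbb B(x,r)$ are closed, $C^\circ$ is the polar of a cone $C$, and $\limsup$ of sets is the Painlevé–Kuratowski outer limit. The tangent, regular normal and limiting normal cones are denoted by $T$, $\widehat N$ and $N$. Recall that $\widehat N=T^\circ$ [21, Proposition 6.5].

As in [20], put
$$F=(g,h,(-H_1,-G_1),\dots,(-H_m,-G_m)),\qquad \Lambda=\mathbb R^p_-\times\{0\}^q\times\mathcal C^m,$$
where $\mathcal C=\{(a,b):a\le0,\ b\le0,\ ab=0\}$. The feasible set is $\Omega=F^{-1}(\Lambda)$. Throughout, $x^*$ is a feasible point and
$$\begin{aligned}
\mathcal A&=\{j:g_j(x^*)=0\}, & \mathcal I&=\{i:H_i(x^*)=0<G_i(x^*)\},\\
\mathcal J&=\{i:H_i(x^*)=G_i(x^*)=0\}, & \mathcal K&=\{i:H_i(x^*)>0=G_i(x^*)\}.
\end{aligned}$$
For a multiplier $\gamma=(\mu,\lambda,u,v)$ we have
$$\nabla F(x)^\top\gamma=\sum_j\mu_j\nabla g_j(x)+\sum_j\lambda_j\nabla h_j(x)-\sum_iu_i\nabla H_i(x)-\sum_iv_i\nabla G_i(x).$$

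Let $\Gamma$ be the set of multipliers with $\mu\ge0$, $\mu_j=0$ for $j\notin\mathcal A$, $u_i=0$ for $i\in\mathcal K$, and $v_i=0$ for $i\in\mathcal I$. Let $\Gamma_M$ consist of those $\gamma\in\Gamma$ such that, for each $i\in\mathcal J$, either $u_iv_i=0$ or $u_i,v_i>0$. By [20, Proposition 2.1 and Lemma 2.2],
$$\Gamma_M=N_\Lambda(F(x^*))\supset N_\Lambda(z)\quad\text{for all } z\in\Lambda \text{ near } F(x^*). \tag{2}$$

The linearized cone is $L_\Omega(x^*)=\{d:\nabla F(x^*)d\in T_\Lambda(F(x^*))\}$. It contains $T_\Omega(x^*)$. The MPEC-Abadie CQ (MPEC-ACQ) says that these two cones are equal, and the MPEC-Guignard CQ (MPEC-GCQ) says that their polars are equal. We will use the inclusion [20, Proposition 4.2]
$$L_\Omega(x^*)^\circ\subset\nabla F(x^*)^\top\Gamma_M. \tag{3}$$

**Definition 2.1.** The point $x^*$ is

1. *M-stationary* if $\nabla f(x^*)+\nabla F(x^*)^\top\gamma=0$ for some $\gamma\in\Gamma_M$;
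2. *S-stationary* if such a $\gamma$ exists with $u_i,v_i\ge0$ for all $i\in\mathcal J$;
3. *B-stationary* if $-\nabla f(x^*)\in T_\Omega(x^*)^\circ$;
4. *linearized B-stationary* if $-\nabla f(x^*)\in L_\Omega(x^*)^\circ$.

Local minimizers and S-stationary points are B-stationary. In view of (2), Definitions 3.2 and 3.3 of [20] take the following form.

**Definition 2.2.** The point $x^*$ is an *MPEC-AKKT point* if there are $x^k$ and $\gamma^k\in\Gamma_M$ with
$$x^k\to x^*,\qquad \nabla f(x^k)+\nabla F(x^k)^\top\gamma^k\to0. \tag{4}$$
*MPEC-CCP* holds at $x^*$ if $\limsup_{x\to x^*}\nabla F(x)^\top\Gamma_M\subset\nabla F(x^*)^\top\Gamma_M$.

We also need a form of Carathéodory's lemma.

**Lemma 2.1** ([4, Lemma 1]). *Let $\xi=\sum_{i\in P}\alpha_ia_i+\sum_{j\in Q}\beta_jb_j$, where the $a_i$ are linearly independent and $\beta_j\ge0$. Then $\xi$ has a representation of the same kind, with $Q$ replaced by a subset $Q'$, in which the vectors $a_i$ $(i\in P)$ and $b_j$ $(j\in Q')$ are linearly independent.*

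## 3 A sharper sequential optimality condition and new CQs

For $t\in[0,1]$, let
$$R(t)=\mathbb R^2_+\cup\{-s\,(t,1-t):s\ge0\}.$$
This is the nonnegative quadrant together with one ray of the nonpositive quadrant. For $w\in[0,1]^{\mathcal J}$, define the closed cone
$$\Gamma_w=\{\gamma\in\Gamma:(u_i,v_i)\in R(w_i)\text{ for all }i\in\mathcal J\}.$$
We call $w$ a *vertex* if $w\in\{0,1\}^{\mathcal J}$. The cone $\Gamma_M$ is the union of the $\Gamma_w$ over the vertices. Passing to a subsequence, we see that $x^*$ is an MPEC-AKKT point if and only if (4) can be satisfied with $\gamma^k\in\Gamma_w$ for some vertex $w$.

It is convenient to describe $\Gamma_w$ through inequality systems. Let $\mathcal F_0$ be the indexed family of functions
$$g_j\ (j\in\mathcal A),\qquad \pm h_j\ (1\le j\le q),\qquad \pm H_i\ (i\in\mathcal I),\qquad \pm G_i\ (i\in\mathcal K).$$
Put $W_i=w_iH_i+(1-w_i)G_i$ and, for $S\subset\mathcal J$,
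$$\mathcal F_w(S)=\mathcal F_0\cup\{W_i:i\in S\}\cup\{-H_i,-G_i:i\in\mathcal J\setminus S\}.$$
All these functions vanish at $x^*$. The set $\nabla F(x)^\top\Gamma_w$ is the union over $S$ of the convex cones generated by $\nabla c(x)$, $c\in\mathcal F_w(S)$.

Following the enhanced Fritz John conditions [16] and the positive AKKT condition [2], we keep only the violated inequalities:
$$D_w(x)=\bigcup_{S\subset\mathcal J}\Big\{\sum_{c\in\mathcal F_w(S)}\alpha_c\nabla c(x):\ \alpha_c\ge0,\ \ \alpha_c=0\text{ if }c(x)\le0\Big\}\subset\nabla F(x)^\top\Gamma_w .$$
Finally, set
$$E_w(x^*)=\limsup_{x\to x^*}D_w(x),\qquad E(x^*)=\bigcap_{w\in[0,1]^{\mathcal J}}E_w(x^*).$$

**Definition 3.1.** The point $x^*$ is an *MPEC-RAKKT* (ray AKKT) *point* if $-\nabla f(x^*)\in E(x^*)$. Equivalently, for every $w\in[0,1]^{\mathcal J}$ there are $x^k\to x^*$ and $\xi^k\in D_w(x^k)$ with $\nabla f(x^k)+\xi^k\to0$.

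At such a point, (4) can be satisfied with $\gamma^k\in\Gamma_w$ for every $w$. In particular, MPEC-RAKKT implies MPEC-AKKT.

Necessity will follow from an estimate that holds at every feasible point. Define
$$\varepsilon_w(r)=\inf\{\|\nabla f(x)+\xi\|:x\in\mathbb B(x^*,r),\ \xi\in D_w(x)\}.$$
This function is nonincreasing in $r$. It vanishes for all $r>0$ exactly when $-\nabla f(x^*)\in E_w(x^*)$.

**Theorem 3.1.** *Let $x^*\in\Omega$ and $w\in[0,1]^{\mathcal J}$. Let $r>0$ be so small that $g_j<0$ $(j\notin\mathcal A)$, $G_i>0$ $(i\in\mathcal I)$ and $H_i>0$ $(i\in\mathcal K)$ on $\mathbb B(x^*,r)$. Then there is $\bar y\in\Omega\cap\mathbb B(x^*,r)$ with*
$$f(\bar y)\le f(x^*)-r\,\varepsilon_w(r).$$

*Proof.* Write $B=\mathbb B(x^*,r)$ and $\varepsilon=\varepsilon_w(r)$. If $\varepsilon=0$, take $\bar y=x^*$. Otherwise fix $\rho\ge1/\varepsilon$.

*Step 1: a cube of penalty functions.* For $s\in\Sigma:=[-1,1]^{\mathcal J}$, let
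$$Q_s=\sum_{c\in\mathcal F_0}c_+^2+\sum_{i\in\mathcal J}\Big[(s_i)_+\,(W_i)_+^2+(s_i)_-\big((H_i)_-^2+(G_i)_-^2\big)\Big],\qquad \Phi_s=f+\frac\rho2\,Q_s. \tag{5}$$
Each $\Phi_s$ is $C^1$ and satisfies $\Phi_s(x^*)=f(x^*)$. The gradient $\nabla\Phi_s(x)$ is jointly continuous in $(s,x)$.

At most one of $(s_i)_+$ and $(s_i)_-$ is nonzero. Taking $S=\{i:s_i>0\}$, we therefore get $\frac\rho2\nabla Q_s(x)\in D_w(x)$. Hence
$$\|\nabla\Phi_s(x)\|\ge\varepsilon\qquad\text{for all }(s,x)\in\Sigma\times B. \tag{6}$$

*Step 2: descent paths.* By uniform continuity on $\Sigma\times B$, there is an integer $N$ such that, with $\tau=r/N$,
$$\|\nabla\Phi_s(x)-\nabla\Phi_s(x')\|\le1/\rho\quad\text{whenever } s\in\Sigma,\ \ x,x'\in B,\ \ \|x-x'\|\le\tau.$$
Starting from $y^0(s)=x^*$, define
$$y^{l+1}(s)=y^l(s)-\tau\,\frac{\nabla\Phi_s(y^l(s))}{\|\nabla\Phi_s(y^l(s))\|},\qquad l=0,\dots,N-1. \tag{7}$$
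By induction and (6), $y^l(s)$ is well defined, belongs to $\mathbb B(x^*,l\tau)\subset B$, and depends continuously on $s$. By the mean value theorem, each step decreases $\Phi_s$ by at least $\tau(\varepsilon-1/\rho)$. Thus the end point $y(s)=y^N(s)$ satisfies
$$f(y(s))+\frac\rho2\,Q_s(y(s))\le f(x^*)-r\Big(\varepsilon-\frac1\rho\Big). \tag{8}$$
In particular, for every $s\in\Sigma$,
$$Q_s(y(s))\le\eta^2,\qquad\text{where }\eta=\Big(\frac2\rho\big(f(x^*)-\min_Bf\big)\Big)^{1/2}. \tag{9}$$

*Step 3: one end point is almost complementary.* Let
$$\varphi_i(s)=\min\{H_i(y(s)),G_i(y(s))\},\qquad i\in\mathcal J.$$
If $s_i=1$, then (9) gives $\varphi_i(s)\le W_i(y(s))\le\eta$. If $s_i=-1$, then (9) gives $\varphi_i(s)\ge-\eta$.

Let $\Pi_\Sigma$ be the projection onto $\Sigma$. By Brouwer's theorem, the continuous map $s\mapsto\Pi_\Sigma(s+\varphi(s))$ has a fixed point $\bar s\in\Sigma$. Coordinatewise, this means
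$$\varphi_i(\bar s)=0\ \text{ if }|\bar s_i|<1,\qquad \varphi_i(\bar s)\ge0\ \text{ if }\bar s_i=1,\qquad \varphi_i(\bar s)\le0\ \text{ if }\bar s_i=-1.$$
In all three cases, $|\varphi_i(\bar s)|\le\eta$. (If $\mathcal J=\emptyset$, then $\Sigma$ is a single point and there is nothing to choose.)

*Step 4: passage to the limit.* By (8), (9) and Step 3, the point $y_\rho=y(\bar s)\in B$ satisfies
$$c(y_\rho)\le\eta\ \ (c\in\mathcal F_0),\qquad |\min\{H_i(y_\rho),G_i(y_\rho)\}|\le\eta\ \ (i\in\mathcal J),\qquad f(y_\rho)\le f(x^*)-r\varepsilon+\frac r\rho.$$
Let $\rho\to\infty$, so that $\eta\to0$, and let $\bar y\in B$ be a cluster point of $y_\rho$. Then $\bar y$ satisfies the inequalities of $\mathcal F_0$ and the complementarity constraints indexed by $\mathcal J$. The remaining constraints hold by the choice of $r$. Hence $\bar y\in\Omega$ and $f(\bar y)\le f(x^*)-r\varepsilon$. □

We can now prove the main result.

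**Theorem 3.2.** *For every $x^*\in\Omega$,*
$$\widehat N_\Omega(x^*)\subset E(x^*)\subset\limsup_{x\to x^*}\nabla F(x)^\top\Gamma_M. \tag{10}$$
*In particular, every B-stationary point of (1), and hence every local minimizer, is an MPEC-RAKKT point. No CQ is required.*

*Proof.* Let $\xi\in\widehat N_\Omega(x^*)$ and fix $w$. Apply Theorem 3.1 to the objective $-\langle\xi,\cdot\rangle$. For all small $r>0$,
$$r\,\varepsilon_w(r)\le\max\{\langle\xi,y-x^*\rangle:y\in\Omega\cap\mathbb B(x^*,r)\}=o(r).$$
So $\varepsilon_w(r)\to0$ as $r\downarrow0$. Since $\varepsilon_w$ is nonnegative and nonincreasing, it vanishes identically. Thus $\xi\in E_w(x^*)$ for every $w$.

The second inclusion holds because $D_w(x)\subset\nabla F(x)^\top\Gamma_M$ when $w$ is a vertex. □

**Remark 1.** A minimizer of (1) need not minimize $f$ over any of the systems $c\le0$, $c\in\mathcal F_w(S)$. For instance, take $f=-x_2$, $h=x_1^2-x_2^2$ and $H=G=x_1$. Then $\Omega=\{0\}$, while $f$ decreases along $(t,t)$ in one system and along $(-t,t)$ in the other. So Theorem 3.2 is not obtained by applying the AKKT theorem to these systems.

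**Example 3.1** (MPEC-AKKT does not imply MPEC-RAKKT). Let $f=-x_1$, $H=x_1$ and $G=x_2$. The origin is M-stationary with $(u,v)=(-1,0)$, so it is an MPEC-AKKT point. For $w=0$ we must have $u\ge0$, and the first component of the residual in (4) is at most $-1$. Hence MPEC-RAKKT fails.

**Example 3.2** (The sequence must depend on $w$). Let $f=-x_1-x_2$, $g=(x_1-x_2)^2$, $H=x_1$ and $G=x_2$. The origin is the only feasible point. The residual in (4) is
$$\big(-1+2\mu(x_1-x_2)-u,\ \ -1-2\mu(x_1-x_2)-v\big),\qquad\mu\ge0.$$
Suppose its norm is less than one. If $w=0$, then $u\ge0$, which forces $x_1>x_2$. If $w=1$, then $v\ge0$, which forces $x_1<x_2$.

We show next that the rules $R(w_i)$ cannot be tightened. Fix $m\ge1$. Call a set $\mathcal N\subset(\mathbb R^2)^m$ a *necessary rule* if the following holds for every problem (1): at each local minimizer with $\mathcal J=\{1,\dots,m\}$, condition (4) can be satisfied with $\gamma^k\in\Gamma$ and $(u_i^k,v_i^k)_{i=1}^m\in\mathcal N$.

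**Theorem 3.3.**

1. *For each $w\in[0,1]^m$, the set $\prod_iR(w_i)$ is a necessary rule, and none of its proper closed subsets is.*
2. *Let $\mathcal N_1,\dots,\mathcal N_m\subset\mathbb R^2$ be closed cones. Then $\prod_i\mathcal N_i$ is a necessary rule if and only if it contains $\prod_iR(w_i)$ for some $w\in[0,1]^m$.*

*Proof.* Theorem 3.2 shows that $\prod_iR(w_i)$ and its supersets are necessary rules. For the other assertions we use two linear problems with $H=a$ and $G=b$. Both are minimized at the origin.

(i) Given $(\bar u,\bar v)\in\mathbb R^2_+$, minimize $\bar ua+\bar vb$ subject to $0\le a\perp b\ge0$. Here (4) forces $(u^k,v^k)\to(\bar u,\bar v)$.

(ii) Given $s>0$, minimize $st$ in the variables $(a,b,t)$, subject to $-a-t\le0$, $-b-t\le0$ and $0\le a\perp b\ge0$. Here (4) reads
$$\mu_1^k+u^k\to0,\qquad\mu_2^k+v^k\to0,\qquad\mu_1^k+\mu_2^k\to s,\qquad\mu^k\ge0.$$
So $(u^k,v^k)$ approaches the segment $Z(s)$ joining $(-s,0)$ and $(0,-s)$.

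Combine $m$ such problems in separate variables and add their objectives. It follows that a closed necessary rule meets every compact set $\prod_iZ_i$ in which each $Z_i$ is a singleton in $\mathbb R^2_+$ or a segment $Z(s)$.

To prove item 1, take $\nu\in\prod_iR(w_i)$. Let $Z_i=\{\nu_i\}$ if $\nu_i\in\mathbb R^2_+$, and otherwise let $Z_i$ be the segment $Z(s)$ through $\nu_i$. Then $\prod_iZ_i$ meets $\prod_iR(w_i)$ only at $\nu$. Hence every closed necessary rule contained in $\prod_iR(w_i)$ contains $\nu$.

To prove item 2, suppose that $\prod_i\mathcal N_i$ is necessary. Then each $\mathcal N_i$ contains $\mathbb R^2_+$ and some point $-(w_i,1-w_i)$ of $Z(1)$. Being a cone, it contains $R(w_i)$. □

The companion CQs are defined on the pattern of [6, 20]. Since MPEC-RAKKT can exclude M-stationary points, there is one for B-stationarity as well.

**Definition 3.2.** The *ray cone continuity property for M-stationarity* (RCCP-M) holds at $x^*$ if
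$$E(x^*)\subset\nabla F(x^*)^\top\Gamma_M.$$
The corresponding property for B-stationarity (RCCP-B) holds at $x^*$ if $E(x^*)\subset L_\Omega(x^*)^\circ$.

**Theorem 3.4.** *Let $x^*\in\Omega$.*

1. *RCCP-M holds at $x^*$ if and only if MPEC-RAKKT at $x^*$ implies M-stationarity for every $C^1$ objective. In particular, a local minimizer satisfying RCCP-M is M-stationary.*
2. *RCCP-B holds at $x^*$ if and only if MPEC-RAKKT at $x^*$ implies linearized B-stationarity for every $C^1$ objective. In that case MPEC-RAKKT, B-stationarity and linearized B-stationarity are equivalent at $x^*$.*
3. *Each of MPEC-CCP and RCCP-B implies RCCP-M.*

*Proof.* MPEC-RAKKT means $-\nabla f(x^*)\in E(x^*)$, and every element of $E(x^*)$ arises in this way from a linear objective. This gives the two characterizations. The assertion about minimizers follows from Theorem 3.2.

We always have $L_\Omega(x^*)^\circ\subset\widehat N_\Omega(x^*)\subset E(x^*)$. Under RCCP-B these three cones therefore coincide, which completes item 2. Item 3 follows from (10) and (3). □

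## 4 Relationship with known MPEC-CQs

### 4.1 MPEC-RCPLD and MPEC-quasinormality

Let $\mathcal E$ be the family consisting of all $h_j$, of $H_i$ for $i\in\mathcal I$, and of $G_i$ for $i\in\mathcal K$. Let $\mathcal E'\subset\mathcal E$ be a subfamily whose gradients at $x^*$ form a basis of the span of the gradients of $\mathcal E$ at $x^*$.

**Definition 4.1** ([11]). *MPEC-RCPLD* holds at $x^*$ if:

1. the gradients of $\mathcal E$ have constant rank near $x^*$;
2. for every family $\mathcal D$ of functions among $g_j$ $(j\in\mathcal A)$ and $H_i,G_i$ $(i\in\mathcal J)$: if $\nabla F(x^*)^\top\gamma=0$ for some nonzero $\gamma\in\Gamma_M$ supported on $\mathcal E'\cup\mathcal D$, then the gradients of $\mathcal E'\cup\mathcal D$ are linearly dependent at all points near $x^*$.

**Definition 4.2.** Let $w$ be a vertex. The point $x^*$ is *$w$-quasinormal* if there is no nonzero $\gamma\in\Gamma_w$ such that $\nabla F(x^*)^\top\gamma=0$ and, along some sequence $x^k\to x^*$,
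$$\gamma_jF_j(x^k)>0\quad\text{for all } j \text{ with }\gamma_j\ne0.$$

MPEC-quasinormality [16] is the same requirement with $\Gamma_M$ in place of $\Gamma_w$. It thus means $w$-quasinormality for all vertices $w$. A sufficient condition for $w$-quasinormality, involving only the derivatives at $x^*$, is
$$\gamma\in\Gamma_w,\quad\nabla F(x^*)^\top\gamma=0\quad\Longrightarrow\quad\gamma=0. \tag{11}$$

**Theorem 4.1.** *Let $w$ be a vertex. If $x^*$ is $w$-quasinormal or satisfies MPEC-RCPLD, then*
$$E_w(x^*)\subset\nabla F(x^*)^\top\Gamma_w. \tag{12}$$
*In particular, $w$-quasinormality for a single vertex $w$ implies RCCP-M.*

*Proof.* Let $x^k\to x^*$ and $\xi^k\to\xi$ with $\xi^k\in D_w(x^k)$. Along a subsequence, all $\xi^k$ come from the same set $S$. Since $w$ is a vertex, each member of $\mathcal F_w(S)$ is a component of $F$ up to sign. Thus $\xi^k=\nabla F(x^k)^\top\gamma^k$, where $\gamma^k\in\Gamma_w$ and $\gamma_j^kF_j(x^k)>0$ whenever $\gamma_j^k\ne0$.

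Assume $w$-quasinormality. If $\|\gamma^k\|\to\infty$, a cluster point of $\gamma^k/\|\gamma^k\|$ violates Definition 4.2. So $\gamma^k$ has a cluster point $\gamma\in\Gamma_w$, and $\xi=\nabla F(x^*)^\top\gamma$.

Now assume MPEC-RCPLD. We argue as in [20, Theorem 4.1], keeping track of signs. For large $k$, the gradients of $\mathcal E'$ at $x^k$ form a basis of the span of those of $\mathcal E$. By Lemma 2.1,
$$\xi^k=\sum_{c\in\mathcal E'}\alpha_c^k\nabla c(x^k)+\sum_{c\in\mathcal D}\beta_c^k\nabla c(x^k),\qquad\beta_c^k\ge0,$$
where the gradients involved are linearly independent and $\mathcal D$ consists of members of $\mathcal F_w(S)$ outside $\pm\mathcal E$. Along a subsequence, $\mathcal D$ does not depend on $k$.

The coefficients define multipliers $\tilde\gamma^k\in\Gamma_w$. If $\|\tilde\gamma^k\|\to\infty$, normalization gives a nonzero $\gamma\in\Gamma_w\subset\Gamma_M$, supported on $\mathcal E'\cup\mathcal D$, with $\nabla F(x^*)^\top\gamma=0$. Definition 4.1 then contradicts the linear independence at $x^k$. Hence $\tilde\gamma^k$ has a cluster point, and (12) follows.

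The last assertion holds because $E(x^*)\subset E_w(x^*)$ and $\Gamma_w\subset\Gamma_M$. □

### 4.2 MPEC-Abadie CQ and B-stationarity

Theorem 3.2 has a primal counterpart.

**Theorem 4.2.** *For every $w\in[0,1]^{\mathcal J}$, we have $E_w(x^*)^\circ\subset T_\Omega(x^*)$.*

*Proof.* Suppose that a unit vector $d\in E_w(x^*)^\circ$ lies outside the closed cone $T_\Omega(x^*)$. Take a polyhedral cone
$$P=\{e:\langle a_j,e\rangle\le0,\ j=1,\dots,l\},\qquad\text{with }\langle a_j,d\rangle<0\text{ for all }j,$$
so narrow that $P\cap T_\Omega(x^*)=\{0\}$. Add the constraints $\langle a_j,x-x^*\rangle\le0$ to (1). The new feasible set has tangent cone $\{0\}$ at $x^*$, so $d$ is a regular normal to it.

Theorem 3.2 for the enlarged system gives $x^k\to x^*$, $\xi^k\in D_w(x^k)$ and $\beta_j^k\ge0$ with
$$-d+\sum_j\beta_j^ka_j+\xi^k\to0.$$
Divide by $1+\sum_j\beta_j^k$ and pass to a subsequence. We obtain
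$$-\beta_0d+\sum_j\beta_ja_j+\xi=0,$$
where $\xi\in E_w(x^*)$ and $\beta_0,\dots,\beta_l\ge0$ sum to one. The inner product of the left side with $d$ is negative, a contradiction. □

For a vertex $w$, the *branch* $w$ of (1) is the nonlinear program obtained by replacing each biactive complementarity constraint with $H_i\ge0$, $G_i\ge0$, $W_i=0$. Let $B_w(x)$ be the convex cone generated by the gradients at $x$ of the members of $\mathcal F_0$ and of $W_i,-H_i,-G_i$ for $i\in\mathcal J$. The branch satisfies CCP [6] if $\limsup_{x\to x^*}B_w(x)\subset B_w(x^*)$. Directly from the definitions,
$$\nabla F(x)^\top\Gamma_w\subset B_w(x),\qquad L_\Omega(x^*)=\bigcup_{w\text{ vertex}}B_w(x^*)^\circ. \tag{13}$$

**Corollary 4.3.** *Each of the following implies both RCCP-B and MPEC-ACQ at $x^*$:*

1. *MPEC-RCPLD;*
2. *MPEC-quasinormality;*
3. *CCP for every branch.*

*Under any of them, MPEC-RAKKT is therefore equivalent to B-stationarity. If the gradients of $\mathcal E$, of $g_j$ $(j\in\mathcal A)$ and of $H_i,G_i$ $(i\in\mathcal J)$ are linearly independent at $x^*$ (MPEC-LICQ), then MPEC-RAKKT is equivalent to S-stationarity.*

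*Proof.* By Theorem 4.1 and (13), each hypothesis gives $E_w(x^*)\subset B_w(x^*)$ for all vertices $w$. Hence
$$E(x^*)\subset\bigcap_{w\text{ vertex}}B_w(x^*)\subset L_\Omega(x^*)^\circ,$$
which is RCCP-B. Theorem 4.2 gives $B_w(x^*)^\circ\subset E_w(x^*)^\circ\subset T_\Omega(x^*)$, and MPEC-ACQ follows from (13). The equivalence with B-stationarity is Theorem 3.4(2).

Under MPEC-LICQ, (11) holds for all vertices and the multiplier in $\Gamma$ is unique. At an MPEC-RAKKT point, (12) shows that its biactive pairs lie in $R(0)\cap R(1)=\mathbb R^2_+$. Conversely, an S-stationary point is B-stationary, so Theorem 3.2 applies. □

Section 4.2 of [20] asks how MPEC-RCPLD and MPEC-ACQ are related. Corollary 4.3 shows that the first implies the second, without the extra hypothesis of [20, Proposition 4.5].

### 4.3 MPEC-CCP and MPEC-Guignard CQ

**Example 4.1** (RCCP-M holds while MPEC-CCP and MPEC-GCQ fail). In $\mathbb R^5$, consider $x^*=0$ and
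$$g=-x_2+(x_1-x_4^2)^2+x_3^2,\qquad (H_1,G_1)=(x_1,x_2),\qquad (H_2,G_2)=(x_5,\ x_5+x_3x_4).$$

*RCCP-M holds.* The equation $\nabla F(0)^\top\gamma=0$ reads
$$u_1=0,\qquad\mu+v_1=0,\qquad u_2+v_2=0.$$
Let $w=(1,1)$ and $\gamma\in\Gamma_w$. Then $\mu,v_1\ge0$, so $\mu=v_1=0$. The line $u_2+v_2=0$ meets $R(1)$ only at the origin. Thus (11) holds, and Theorem 4.1 applies.

*MPEC-GCQ fails.* A point is feasible exactly when $x_5=(x_3x_4)_-$ and
$$\text{either}\quad x_1=0,\ \ x_2\ge x_3^2+x_4^4,\qquad\text{or}\quad x_2=x_3=0,\ \ x_1=x_4^2.$$
Hence $T_\Omega(0)=\{d:d_1=d_5=0,\ d_2\ge0\}$. The coordinate vector $e_1$ belongs to $T_\Omega(0)^\circ$. It also belongs to $L_\Omega(0)$, so it is not in $L_\Omega(0)^\circ$. Consequently MPEC-ACQ fails as well, and so do the three hypotheses of Corollary 4.3.

*MPEC-CCP fails.* Near $p(t)=(t^2,0,0,t,0)$ with $t\ne0$, the set $\Omega$ is a curve contained in $\{x_3=0\}$. So $\pm e_3\in\widehat N_\Omega(p(t))$, and therefore $\pm e_3\in N_\Omega(0)$. By [20, Theorem 3.7],
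$$N_\Omega(0)\subset\limsup_{x\to0}\nabla F(x)^\top\Gamma_M.$$
But $\nabla F(0)^\top\Gamma_M\subset\operatorname{span}\{e_1,e_2,e_5\}$. Hence MPEC-CCP fails, as does every CQ that implies $N_\Omega(x^*)\subset\nabla F(x^*)^\top\Gamma_M$.

A local minimizer is also an AKKT point of every branch. The same system shows that adding this information to MPEC-AKKT does not recover Theorem 3.2.

**Example 4.2** (MPEC-AKKT and AKKT on all branches do not imply MPEC-RAKKT). In Example 4.1, take $f=x_3$. Since $-e_3\in N_\Omega(0)$, the origin is an MPEC-AKKT point.

At $x=te_4$ with $t\ne0$, the residual in (4) vanishes when $(u_2,v_2)=(-1/t,1/t)$ and all other multipliers are zero. Letting $t\downarrow0$ gives AKKT for the two branches with $H_2=0\le G_2$. Letting $t\uparrow0$ gives AKKT for the two branches with $G_2=0\le H_2$.

However, the origin is not M-stationary. Since RCCP-M holds, it is not an MPEC-RAKKT point.

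**Remark 2.** Two further implications are false.

* MPEC-CCP does not imply RCCP-B. For $H=x_1$, $G=x_2$ and $h=x_2-x_1^2$, we have $\nabla F(0)^\top\Gamma_M=\mathbb R^2$, so MPEC-CCP holds. But $\Omega=\{0\}$ gives $E(0)=\mathbb R^2$, while $e_1\in L_\Omega(0)$.
* MPEC-ACQ does not imply RCCP-M. For $h=(x_2,x_1x_2)$ and no other constraints, MPEC-ACQ holds at the origin. The points $(-t^2,t)$ with $t\downarrow0$ show that $-e_1\in E(0)$, whereas $\nabla F(0)^\top\Gamma_M=\operatorname{span}\{e_2\}$.

## 5 Algorithmic applications

In Example 4.2, the points $p(t)$ are local minimizers, yet their limit is not an MPEC-RAKKT point. Accurate local minimization therefore does not suffice to attain the new condition. We add to a quadratic penalty method a search step built from the paths (7).

The resulting method is conceptual. Each iteration is finite and uses only first derivatives, but the search enumerates a parameter set whose dimension grows with $m$, and we claim no complexity bound. Practical methods that reach B-stationary points are given in [19] under MPEC-MFCQ and in [9] under MPEC-LICQ.

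### 5.1 Descent steps and trial points

Let $\psi(x)=\frac12\operatorname{dist}(F(x),\Lambda)^2$. For each $x$, choose a nearest point $z(x)\in\Lambda$ to $F(x)$ and put
$$\psi'(x)=\nabla F(x)^\top\big(F(x)-z(x)\big).$$
We consider the following assumption.

**(Ł)** Every point of $\Omega$ has a neighborhood on which $\psi^\theta\le C\|\psi'\|$, for some $\theta\in(0,1)$ and $C>0$.

This assumption holds whenever $F$ is real analytic. Indeed, each coordinate of $z(x)$ equals either $0$ or the corresponding coordinate of $F(x)$. So $\psi(x)=\psi_D(x)$ and $\psi'(x)=\nabla\psi_D(x)$ for one of the finitely many analytic functions $\psi_D=\frac12\sum_{j\in D}F_j^2$. Near a feasible point $\bar y$, only functions with $\psi_D(\bar y)=0$ occur. For each of them, Łojasiewicz's gradient inequality [17] gives $\psi_D^{\theta}\le C\|\nabla\psi_D\|$ near $\bar y$ with some $\theta\in(0,1)$, and we take the largest $\theta$ and $C$.

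For $\phi=\psi$ put $\phi'=\psi'$, and for $\phi=f+\sigma\psi$ with $\sigma>0$ put $\phi'=\nabla f+\sigma\psi'$. A *descent step* on $\phi$ is $x^+=x-t\phi'(x)$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ such that
$$\phi(x^+)\le\phi(x)-\tfrac t2\|\phi'(x)\|^2. \tag{14}$$
Freezing $z=z(x)$ gives a $C^1$ majorant of $\phi$ that touches $\phi$ at $x$ and has gradient $\phi'(x)$ there. So such a $t$ exists.

The next lemma is standard; its second part follows the argument of [1].

**Lemma 5.1.**

1. *If $\phi$ is bounded below and $\epsilon>0$, finitely many descent steps lead to a point with $\|\phi'\|\le\epsilon$.*
2. *Suppose that the inequality in (Ł) holds on a ball $B'$ centered at $\bar y\in\Omega$. Then $\bar y$ has an open neighborhood $U$ such that descent steps on $\psi$ started in $U$ remain in $B'$.*

*Proof.* Suppose that $\|\phi'\|>\epsilon$ at all iterates. By (14), $\sum t\|\phi'\|^2<\infty$. Hence the path has finite length and $t\to0$. The iterates and the points $z(x)$ stay in compact sets. Uniform continuity of the gradients of the majorants then shows that (14) holds for all $t$ below a fixed positive number. This contradicts $t\to0$ and proves item 1.

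For item 2, let $x\in B'$ with $\psi(x)>0$. Concavity, (14) and (Ł) give
$$\psi(x)^{1-\theta}-\psi(x^+)^{1-\theta}\ge(1-\theta)\,\frac{\psi(x)-\psi(x^+)}{\psi(x)^{\theta}}\ge\frac{1-\theta}{2C}\,\|x^+-x\|.$$
If $\psi(x)=0$, then $x^+=x$. By induction, it suffices to let $U$ consist of the points $x$ for which $\|x-\bar y\|+\frac{2C}{1-\theta}\psi(x)^{1-\theta}$ is less than the radius of $B'$. □

A *search parameter* is a tuple $\pi=(\delta,w,s,\rho,\tau,N)$ with $\delta,\rho,\tau>0$, $w\in[0,1]^m$, $s\in[-1,1]^m$ and $N\in\mathbb N$. Given $x$ and $\pi$, estimate $\mathcal A$ and $\mathcal J$ by
$$\{j:g_j(x)>-\delta\}\qquad\text{and}\qquad\{i:\max\{H_i(x),G_i(x)\}<\delta\}.$$
Assign each remaining pair to $\mathcal I$ if $H_i(x)<G_i(x)$, and to $\mathcal K$ otherwise. Form $\Phi_s$ in (5) with these index sets. Starting from $x$, take the $N$ steps (7), stopping early if the gradient vanishes. The end point is the *trial point* $Y(x;\pi)$.

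Let $\pi_1,\pi_2,\dots$ enumerate the search parameters with rational entries.

### 5.2 A penalty method with a search step

**Algorithm 5.1.** *Choose $x^0\in\mathbb R^n$ and positive numbers $\sigma_k\to\infty$. Start with an empty pool $\mathcal P$ and $k=1$.*

**Step 1 (Restoration).** *From each $y\in\mathcal P$, take descent steps on $\psi$ until $\|\psi'\|\le1/\sigma_k$. Replace $y$ by the result.*

**Step 2 (Subproblem).** *Start at a point of $\mathcal P\cup\{x^{k-1}\}$ with the least value of $f+\sigma_k\psi$. Take descent steps on this function until $\|\nabla f+\sigma_k\psi'\|\le1/\sigma_k$. Call the result $x^k$.*

**Step 3 (Search).** *Add $Y(x^k;\pi_j)$, $j=1,\dots,k$, to $\mathcal P$. Increase $k$ by one and return to Step 1.*

**Theorem 5.2.** *Suppose that $f$ is bounded below. Then every iteration of Algorithm 5.1 is finite, and every feasible limit point $x^*$ of $\{x^k\}$ has the following properties.*

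1. *It is an MPEC-AKKT point.*
2. *If (Ł) holds, in particular if $F$ is real analytic, it is an MPEC-RAKKT point. It is then M-stationary under RCCP-M and linearized B-stationary under RCCP-B.*

*Proof.* Finiteness follows from Lemma 5.1(1). Put
$$\gamma^k=\sigma_k\big(F(x^k)-z(x^k)\big)\in\widehat N_\Lambda(z(x^k)).$$
Along a subsequence converging to $x^*$, we have $z(x^k)\to F(x^*)$. Then (2) and Step 2 give item 1.

For item 2, suppose that $-\nabla f(x^*)\notin E_w(x^*)$ for some $w$. Then $\varepsilon_w(r)>0$ for small $r$. Fix a rational $\delta>0$ smaller than all nonzero numbers among $|g_j(x^*)|$, $H_i(x^*)$ and $G_i(x^*)$. For $x$ near $x^*$, the estimated index sets are those of $x^*$.

The proof of Theorem 3.1 provides $\bar y\in\Omega$ with $f(\bar y)<f(x^*)$. This point is a limit of trial points $Y(x^*;\pi)$ with threshold $\delta$, along whose paths $\nabla\Phi_s$ does not vanish.

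Choose $\kappa>0$ and a ball $B'$ centered at $\bar y$ on which $f\le f(x^*)-2\kappa$ and the inequality in (Ł) holds. Take $U$ from Lemma 5.1(2), and choose one of the above parameters $\pi$ with $Y(x^*;\pi)\in U$. For fixed $\delta$ and $N$, the trial point is continuous in $(x,w,s,\rho,\tau)$ near these values. Hence there are an index $j$ and a neighborhood $V$ of $x^*$ such that
$$Y(x;\pi_j)\in U\qquad\text{for all }x\in V.$$

For some $k\ge j$ we have $x^k\in V$, so a point of $U$ enters the pool. Let $y^l$ be its successor after Step 1 of iteration $l>k$. Then $y^l\in B'$ and
$$\sigma_l\,\psi(y^l)\le\sigma_l\,(C/\sigma_l)^{1/\theta}\to0.$$
By Step 2, for all large $l$,
$$f(x^l)\le f(x^l)+\sigma_l\psi(x^l)\le f(y^l)+\sigma_l\psi(y^l)\le f(x^*)-\kappa.$$
This is impossible, because $x^*$ is a limit point of $\{x^l\}$. Thus $x^*$ is an MPEC-RAKKT point, and the remaining assertions follow from Theorem 3.4. □

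## 6 Conclusions

The limiting normal cone is larger than a sequential optimality condition for MPECs requires. With $C^1$ data and no CQ, the nonnegative quadrant and one arbitrarily prescribed nonpositive ray suffice for each biactive pair, and no proper closed subset of such a rule does. This yields a CQ for M-stationarity that is strictly weaker than MPEC-CCP. It also yields a sequential characterization of B-stationarity under MPEC-RCPLD or MPEC-quasinormality.

Two questions remain open. We have not classified the necessary rules that couple different biactive pairs. We also do not know an efficient method that attains MPEC-RAKKT: ours enumerates search parameters, and its analysis uses (Ł).
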